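# Limits of local positive definite preconditioning for the shifted Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse of the absolute value of a symmetric indefinite matrix $A$ is an ideal symmetric positive definite (SPD) preconditioner, but $|A|$ is dense. We ask whether $|A|$ can be replaced by a *local* SPD matrix $B=Z^*Z$, in which every row of $Z$ is supported on a grid patch of bounded diameter. For tridiagonal $A$ this is possible without loss. We prove that it is impossible for the standard finite-difference shifted Laplacian on a cube in $d\ge2$ dimensions, with Dirichlet conditions and a fixed number, greater than $\pi$, of points per wavelength. On a grid of $n=N^d$ points, the condition number of $B^{-1}A$ is at least of order $\sqrt{n/(k+N^{d-1})}$, even after any $k$ eigenvalues are discarded. This order is attained once $k$ exceeds a constant multiple of $N^{d-1}$. Low-rank SPD-preserving corrections help no more than discarding eigenvalues does. No assumption is made on the size, smoothness, or periodicity of the entries of $Z$.

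## 1. Introduction

Discretized time-harmonic wave problems in closed domains lead to large sparse systems $Ax=b$ with a real symmetric indefinite matrix. An SPD preconditioner $T$ keeps such a system within the scope of MINRES, which has short recurrences and whose standard convergence bounds depend only on the spectrum of $TA$.

Vecharynski and Knyazev [15] observe that $T=|A|^{-1}$ places this spectrum at $\pm1$, and they call good approximations of $|A|^{-1}$ absolute value (AV) preconditioners. Their multigrid construction for the shifted Laplacian $L-c^2I$ uses the exact absolute value only on the coarsest grid. On the other grids it uses a local SPD substitute, either $L$ or a polynomial in $L$. The earlier preconditioners of [1, 12] also invert a local SPD matrix, namely $L$ or $L$ plus a positive shift.

This raises the question of how good a local SPD substitute can be. For constant-coefficient substitutes the obstacle is easy to see. The symbol of $A$ has simple zeros, while a nonnegative trigonometric polynomial cannot. But a good SPD preconditioner need not have constant coefficients, nor resemble $|A|$. In one dimension, the factorization-based preconditioner of Gill, Murray, Ponceleón, and Saunders [9] is both local and ideal, although the symbol has the same simple zeros. One might hope for a similar construction, with oscillating or widely varying coefficients, in higher dimensions.

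We show that there is none. Let $d\ge2$, let $h$ be the mesh size, and fix $ch\in(0,2)$. Our main result, Theorem 3.1, determines the order of the smallest condition number that a local SPD matrix can deliver when $k$ outliers are allowed, for all $k$ above the order of the number of boundary points. It is $\sqrt{n/k}$ if the local matrix is inverted and $n/k$ if it is applied directly. In particular, a spectrum clustered at $\pm1$ with $o(n)$ outliers is impossible. A coarse correction that keeps the condition number bounded must have rank proportional to $n$.

Lower bounds for preconditioners have mostly concerned definite problems. Greenbaum and Rodrigue [10] study optimal preconditioners with a given sparsity pattern, and Brenner [2] surveys lower bounds for particular domain decomposition methods. For the Helmholtz equation, Engquist and Zhao [6] bound from below the numerical rank of blocks of the Green's function. That does not settle our question, since the inverse of a local matrix can have blocks of large rank. Recent two-level theory [8] gives sufficient conditions for fast convergence of non-Hermitian methods, which our results do not restrict. We know of no earlier lower bound that covers all local SPD preconditioners of an indefinite problem.

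The proof borrows three ideas. The first is the splitting of a source into radiating and nonradiating parts [4]. The second is the small overlap of a curved Fermi surface with its translates, familiar from many-body perturbation theory [7]. The third is the principle behind the discrete Bethe–Sommerfeld theorems [5, 11], that weak periodic potentials open no gaps away from the band center when $d\ge2$. We need a counting version of that principle without periodicity, and we prove it below.

Section 2 defines local preconditioners and gives two cases in which ideal ones exist. Section 3 states and proves the bounds for the model problem. Section 4 lists what remains open.

## 2. Local SPD preconditioning for symmetric indefinite systems

Matrices are indexed by the points of a box in $\mathbb Z^d$. A *cube of side* $\ell$ is a translate of $\{1,\dots,\ell\}^d$. We write $\mathbb R^X$ for the real functions supported in $X$.

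**Definition 2.1.** A matrix $B$ is *$r$-local* if $B=Z^*Z$, where every row of $Z$ is supported in a cube of side $r$.

The number of rows and their entries are arbitrary. Thus $B$ is any sum of positive semidefinite element matrices on patches of side $r$. The class contains

- the Laplacian with a nonnegative shift;
- finite element matrices assembled from arbitrary positive semidefinite element matrices;
- SPD block diagonal matrices with blocks of bounded diameter;
- incomplete factorizations $U^*|D|U$ whose pivots and fill stay within a bounded distance.

It also contains the polynomials of bounded degree in $L$ that are nonnegative on $[0,4d/h^2]$. This follows from Lukács' theorem [14, Theorem 1.21.1], because $L$ and $4dh^{-2}I-L$ are diagonally dominant and hence 2-local.

For $A$ nonsingular of order $n$, $T$ SPD, and $0\le k<n$, let $\kappa_k(TA)$ be the smallest value of $\max|\lambda|/\min|\lambda|$ that can be obtained by discarding at most $k$ eigenvalues $\lambda$ of $TA$. If $\delta_0T^{-1}\le|A|\le\delta_1T^{-1}$, then $\kappa_0(TA)\le\delta_1/\delta_0$ by [15, Corollary 2.4]. So lower bounds on $\kappa_0$ also limit the quality of AV preconditioners.

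The following known fact combines [9] with the tridiagonal factorization of [3].

**Theorem 2.2.** *For every nonsingular symmetric tridiagonal $A$ there is a 3-local SPD matrix $B$ with $(B^{-1}A)^2=I$.*

*Proof.* Eliminate in the natural order. When a diagonal pivot vanishes, use the $2\times2$ pivot that starts there. It is nonsingular because the current Schur complement is nonsingular and tridiagonal. We obtain $A=U^*DU$ with $D$ block diagonal, and each row of $|D|^{1/2}U$ is supported on three consecutive points. For $B=U^*|D|U$ we have $B^{-1}A=U^{-1}\operatorname{sign}(D)U$. ∎

There is also a two-dimensional example. For $ch=2$, on an $N\times(N+1)$ grid in red-black order, the shifted Laplacian has the form $\begin{bmatrix}0&G\\G^*&0\end{bmatrix}$ with $G$ nonsingular. The local matrix $B=\operatorname{diag}(GG^*,I)$, of Schur complement type [13], is then ideal. A lower bound must therefore use both the dimension and the geometry of the zero set of the symbol.

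We count eigenvalues by inertia. Let $n_-(\cdot)$ be the number of negative eigenvalues. For symmetric $A$ of order $n$ and $S\ge0$, put
$$\nu_A(S)=n_-(A-S)+n_-(-A-S)-n .$$
This is nondecreasing in $S$ and unchanged if $A$ is replaced by $-A$. For SPD $B$ and $\tau>0$, Sylvester's law shows that the eigenvalues $\lambda$ of $B^{-1}A$ satisfy
$$\#\{|\lambda|<\tau\}=\nu_A(\tau B),\qquad \#\{|\lambda|>1\}=n_-(B-A)+n_-(B+A). \tag{2.1}$$

**Lemma 2.3.** *Let $A$ be symmetric, $Z=E+DA$, and $H=DAD^*+DE^*+ED^*$. For $\tau>0$,*
$$n_-(A-\tau Z^*Z)=n_-\begin{bmatrix}A&Z^*\\Z&\tau^{-1}I\end{bmatrix}=n_-\begin{bmatrix}A&E^*\\E&\tau^{-1}I-H\end{bmatrix}.$$
*Replacing $(A,D)$ by $(-A,-D)$ keeps $Z$ and $E$ and changes the sign of $H$.*

*Proof.* The first equality follows by taking a Schur complement. The second is the congruence given by $(v,y)\mapsto(v-D^*y,y)$. The last assertion is immediate. ∎

## 3. Local SPD preconditioning for a model problem

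Fix $d\ge2$ and $\omega=ch\in(0,2)$. On $\mathbb Z^d$ define
$$(\mathsf Au)(x)=(2d-\omega^2)u(x)-\sum_{|y-x|=1}u(y),\qquad a(\xi)=\sum_{j=1}^d(2-2\cos\xi_j)-\omega^2 ,$$
so that $a$ is the symbol of $\mathsf A$. For a cube $\Lambda$, let $A_\Lambda$ be the corresponding principal submatrix of $\mathsf A$, and write $\nu_\Lambda=\nu_{A_\Lambda}$. Let $\Omega$ be a cube of side $N$, with $n=N^d$ and $h=1/(N+1)$. The model matrix is
$$A=A_\Omega=h^2(L-c^2I),$$
which we assume to be nonsingular. The range of $\omega$ includes the usual resolution rule $ch\le\pi/5$.

Throughout, $C$ denotes positive constants that depend only on $d$, $\omega$, and $r$, and $x\lesssim y$ means $x\le Cy$.

**Theorem 3.1.** *Let $d\ge2$ and $0<\omega<2$. Let $B$ be an $r$-local SPD matrix on $\Omega$, let $T$ be SPD, and let $0\le k<n$.*

(i) *If $\operatorname{rank}(T-B^{-1})\le n_0$, then*
$$\kappa_k(TA)\gtrsim\Big(\frac{n}{k+n_0+N^{d-1}}\Big)^{1/2}.$$

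(ii) *If $\operatorname{rank}(T-B)\le n_0$, then*
$$\kappa_k(TA)\gtrsim\frac{n}{k+n_0+N^{d-1}}.$$

(iii) *For $n_0=0$, $r\ge3$, and $k\ge CN^{d-1}$, both orders are attained: the first by $B=A^2+\varepsilon^2I$ with a suitable $\varepsilon$, and the second by $B=I$.*

Part (ii) applies to the two-grid preconditioner of [15] with a fixed number of convergent Richardson smoothing steps for $L$. That operator is a positive polynomial in $L$ plus a term whose rank is the coarse dimension. The bound holds whatever SPD operator is used on the coarse space.

The proof splits each row of $Z$ into a part that radiates waves and a part that does not. Subsection 3.2 shows that radiating rows create many small eigenvalues. Subsection 3.3 shows that a good preconditioner cannot do without them.

### 3.1. The symbol and the radiating part

For a cube $X$, let $X^\circ$ be the set of its points all of whose neighbors lie in $X$. The space of local solutions is
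$$\mathcal S(X)=\{g\in\mathbb R^X:\ \mathsf Ag=0\text{ on }X^\circ\}.$$
Its orthogonal complement in $\mathbb R^X$ is $\mathsf A\mathbb R^{X^\circ}$. Hence every $f\in\mathbb R^X$ can be written as
$$f=e+\mathsf Aw,\qquad e\in\mathcal S(X),\quad w\in\mathbb R^{X^\circ}. \tag{3.1}$$
We call $e$ the *radiating part* of $f$ in $X$.

Let $\hat e(\xi)=\sum_xe(x)\exp(-i\xi\cdot x)$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized measure, and $|q|$ is the distance from $q\in\mathbb T^d$ to $0$. Put $\alpha=1-1/(2d)$, so that $1/2<\alpha<1$.

**Lemma 3.2.**

(a) *For $u\ge0$, $\operatorname{vol}\{|a|\le u\}\lesssim u$. If $\Lambda$ has side $\ell$, then $A_\Lambda$ has at most $C(u\ell^d+\ell^{d-1})$ eigenvalues in $[-u,u]$.*

(b) *For $0<u\le v$ and $q\ne0$,*
$$\operatorname{vol}\{\xi:\ |a(\xi)|\le u,\ |a(\xi+q)|\le v\}\lesssim u\big(v^{1/2}+(v/|q|)^\alpha\big).$$

(c) *There is a constant $\eta_*\in(0,1]$ such that, for $X$ of side $r$, $e\in\mathcal S(X)$, $0<\eta\le\eta_*$, and either sign,*
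$$\int_{0<\pm a\le\eta}|\hat e|^2\gtrsim\eta\|e\|^2 .$$

*Proof.* (a) The gradient of $a$ does not vanish on $\Sigma=\{a=0\}$, which gives the volume bound. The eigenvalues of $A_\Lambda$ are $a(\pi j/(\ell+1))$ for $j\in\{1,\dots,\ell\}^d$. The mesh cells around those counted lie in $\{|a|\le u+C/\ell\}$.

(b) We first check that the Hessian $a''$ is positive definite on the tangent spaces of $\Sigma$. We need $\sum t_j^2\cos\xi_j>0$ whenever $t\ne0$ and $\sum t_j\sin\xi_j=0$. On $\Sigma$ we have $\sum(1-\cos\xi_j)<2$, so at most one cosine is nonpositive. The claim is clear unless one of them, say $\cos\xi_1$, is negative. In that case $\sum_{j>1}(1-\cos\xi_j)<1-|\cos\xi_1|$. The function $(1-x)^{-1}-(1-x)$ is increasing and convex on $[0,1)$ and vanishes at $0$, so it is superadditive. Therefore
$$\sum_{j>1}\frac{\sin^2\xi_j}{\cos\xi_j}<\frac{\sin^2\xi_1}{|\cos\xi_1|},$$
and the Cauchy–Schwarz inequality gives $t_1^2|\cos\xi_1|<\sum_{j>1}t_j^2\cos\xi_j$.

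Thus $\Sigma$, which bounds a star-shaped domain in $(-\pi,\pi)^d$, is strictly convex. In particular, distinct points of $\Sigma$ have distinct outer normals.

For small $q$, put $b_q=(a(\cdot+q)-a)/|q|$. As $q\to0$ in the direction of a unit vector $t$, $b_q$ tends smoothly to $t\cdot\nabla a$. At a common zero of $a$ and $t\cdot\nabla a$, their derivatives along $t$ are $0$ and $t^*a''t>0$. So their gradients are independent. By compactness there is $q_0\in(0,1]$ such that, uniformly for $|q|\le q_0$, the functions $a$ and $b_q$ can be completed to local coordinates near their common zeros. On the set in (b) we have $|b_q|\le2v/|q|$. Together with (a), this bounds its volume by $Cu\min(1,v/|q|)\le Cu(v/|q|)^\alpha$.

Now let $|q|\ge q_0$ and $a(\xi)=a(\xi+q)=0$. Either the two gradients are independent, or $\nabla a(\xi+q)=-\mu\nabla a(\xi)$ with $\mu>0$. In the second case, along a curve in $\Sigma$ through $\xi$ with tangent $t\neq0$, the second derivative of $a(\cdot+q)$ is
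$$t^*a''(\xi+q)t+\mu\,t^*a''(\xi)t>0 .$$
In either case there are local coordinates $y$ with $y_1=a$ in which the first or the second $y_2$-derivative of $a(\cdot+q)$ is nonzero. Finitely many such neighborhoods cover all these pairs $(\xi,q)$. A function on an interval whose $j$th derivative is bounded away from zero has modulus at most $v$ on a set of length $O(v^{1/j})$. This gives the bound $Cuv^{1/2}$ for small $v$. For the remaining $v$ it follows from (a).

(c) By the coarea formula and compactness of the unit sphere of $\mathcal S(X)$, it suffices to show that $\hat e=0$ on $\Sigma$ implies $e=0$.

Subtracting $\mathsf Aw$ for a finitely supported $w$, we can move the support of $e$ into the two layers $x_1\in\{0,1\}$. The remainder has transform $g_0(\xi')+g_1(\xi')\exp(-i\xi_1)$, where $\xi=(\xi_1,\xi')$. For each $\xi'$ near $0$ it vanishes at two distinct values of $\exp(-i\xi_1)$. Hence $g_0=g_1=0$ and $e=\mathsf Aw$.

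In each coordinate direction, the support of $\mathsf Aw$ reaches one step beyond that of $w$. So $w\in\mathbb R^{X^\circ}$, which makes $e$ orthogonal to $\mathcal S(X)$. Thus $e=0$. ∎

### 3.2. Rows that radiate

The next result allows the radiating rows to be sparse, with mean density $1/s$. Their nonradiating parts may be arbitrarily large. Here the constants also depend on $\theta$.

**Proposition 3.3.** *Let $\Lambda$ be a cube of side $\ell$, let $1\le s\le\ell$ be an integer, and let $0<\theta\le1$. Let the rows $f_j$ of $F$ be supported in pairwise disjoint cubes $X_j\subset\Lambda$ of side $r$. Suppose that their radiating parts satisfy $\|e_j\|\le1$,*
$$\sum_j\|e_j\|^2\ge\theta\,\ell^d/s,\qquad\text{and}\qquad\sum_{X_j\cap Q\ne\emptyset}\|e_j\|^2\le s^{d-1}/\theta \tag{3.2}$$
*for every cube $Q$ of side $s$. Then, for $0<\tau\le1/s$,*
$$\nu_\Lambda(\tau F^*F)\ge C^{-1}\tau\ell^d/s-C\ell^{d-1}.$$

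*Proof.* **Step 1: removing the nonradiating parts.** By (3.1), $F=E+DA_\Lambda$. The matrix $H$ of Lemma 2.3 is diagonal because the cubes are disjoint.

The conclusion and Lemma 3.2 are symmetric under $\mathsf A\to-\mathsf A$. So we may assume that the rows with $H_{jj}\ge0$ carry at least half of $\sum\|e_j\|^2$, and we discard the others. Lemma 2.3 then gives $n_-(A_\Lambda-\tau F^*F)\ge n_-(A_\Lambda-\tau E^*E)$. The nullity of $A_\Lambda$ is $O(\ell^{d-1})$. It therefore suffices to prove the stated lower bound for
$$n_-(A_\Lambda-\tau E^*E)-n_-(A_\Lambda). \tag{3.3}$$

**Step 2: Fourier coefficients.** Put $W=sE^*E$, and let $\Gamma$ be the subgroup $(2\pi/\ell)\mathbb Z^d$ of $\mathbb T^d$. For $|p|_\infty<r$ and $x\in\Lambda$ let $W_p(x)=W(x,x+p)$, taken to be zero if $x+p\notin\Lambda$. Define
$$\Phi(q)=\sum_p\Big|\ell^{-d}\sum_{x\in\Lambda}W_p(x)\exp(-iq\cdot x)\Big|^2,\qquad q\in\Gamma .$$
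We claim that
$$\sum_q\Phi(q)\lesssim s,\qquad\sum_{|q|\le\rho}\Phi(q)\lesssim(\rho s)^d\quad\text{for }\rho\ge1/s. \tag{3.4}$$

The first bound follows from Parseval's identity, since $\|W\|_F^2=s^2\sum\|e_j\|^4\lesssim s\ell^d$ by (3.2).

For the second, fix $q_*\in\Gamma$, extend $W_p(x)\exp(-iq_*\cdot x)$ periodically, and take its moving average over cubes of side $s$. By (3.2) the result is bounded by a constant. The Fourier multiplier of the averaging has modulus at least $1/2$ for $|q|\le1/(2ds)$. By Parseval's identity, the sum of $\Phi$ over the ball of that radius about $q_*$ is $O(1)$. The points of $\Gamma$ with $|q|\le\rho$ are covered by $O((\rho s)^d)$ such balls.

A weighted geometric mean of the two bounds (3.4) gives $\sum_{|q|\le\rho}\Phi(q)\lesssim s^\alpha(\rho s)^{1/2}$. Summing over dyadic $\rho$ and using $\alpha>1/2$, we get $\sum_{|q|\ge1/s}\Phi(q)|q|^{-\alpha}\lesssim s^{2\alpha}$. Consequently, for $\eta\le s^{-2}$,
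$$\sum_{|q|\ge1/s}\Phi(q)\big(\eta^{1/2}+(\eta/|q|)^\alpha\big)\lesssim(\eta s^2)^{1/2},\qquad\sum_{|q|<1/s}\Phi(q)\lesssim1. \tag{3.5}$$

**Step 3: a shell of positive eigenvalues.** For $\phi\in\mathbb T^d$, the vectors $\psi_\xi(x)=\ell^{-d/2}\exp(i\xi\cdot x)$ with $\xi\in\phi+\Gamma$ form an orthonormal basis of $\mathbb C^\Lambda$. Let $A_\phi=\sum a(\xi)\psi_\xi\psi_\xi^*$. The range of $A_\phi-A_\Lambda$ is supported in $\Lambda\setminus\Lambda^\circ$, so its rank is at most $2d\ell^{d-1}$.

Write $\langle\cdot\rangle$ for $\ell^{-d}$ times the mean over $\phi$. This operation turns sums over $\xi\in\phi+\Gamma$ into integrals over $\mathbb T^d$. We also have
$$\psi_\xi^*W\psi_\xi=s\ell^{-d}\sum_j|\hat e_j(\xi)|^2,\qquad|\psi_{\xi+q}^*W\psi_\xi|^2\lesssim\Phi(q).$$

Let $0<\eta\le\min(\eta_*,s^{-2})$, and let $P$ be the spectral projector of $A_\phi$ for $(0,\eta]$. Lemma 3.2, (3.2), and (3.5) give
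$$\langle\operatorname{rank}P\rangle\lesssim\eta,\qquad\langle\operatorname{tr}PWP\rangle\gtrsim\eta,\qquad\langle\operatorname{tr}(PWP)^2\rangle\lesssim\eta .$$
In the last estimate we use part (a) of the lemma for $|q|<1/s$ and part (b) for the other $q$.

For $\beta>0$, the indicator function of $x>\beta$ is at least $2\beta(x-\beta)-\beta^2x^2$. Apply this to the eigenvalues of $PWP$ on the range of $P$, with $\beta$ a small constant. We obtain a constant $\sigma>0$ such that
$$\big\langle\#\{\text{eigenvalues of }PWP\text{ above }\beta\}\big\rangle\ge4\sigma\eta. \tag{3.6}$$

**Step 4: coupling to the negative eigenvalues.** Let $P_-$ be the spectral projector of $A_\phi$ for $(-\infty,-\delta\eta]$. By Lemma 3.2(a), we can fix a constant $\delta\in(0,1]$ so that
$$\langle n_-(A_\phi)-\operatorname{rank}P_-\rangle\le\sigma\eta. \tag{3.7}$$
Put $Y_\eta=PWP_-|A_\phi|^{-1}P_-WP$, with the inverse taken on the range of $P_-$. Then
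$$\langle\operatorname{tr}Y_\eta\rangle\lesssim\sum_q\Phi(q)J_\eta(q),\qquad J_\eta(q)=\int_{0<a(\xi)\le\eta,\ a(\xi+q)\le-\delta\eta}\frac{d\xi}{|a(\xi+q)|}.$$
Since $a$ is Lipschitz, $J_\eta(q)=0$ unless $\eta\lesssim|q|$. Split the integral dyadically according to $|a(\xi+q)|$. Lemma 3.2(b) and $\alpha<1$ give
$$J_\eta(q)\lesssim\sum_{j\ge0}2^{-j}\big((2^j\eta)^{1/2}+(2^j\eta/|q|)^\alpha\big)\lesssim\eta^{1/2}+(\eta/|q|)^\alpha .$$

Now sum over all dyadic $\eta\le\min(\eta_*,s^{-2})$. The frequencies $|q|\ge1/s$ contribute $O(1)$ by (3.5). So do the others, because $\sum_\eta J_\eta(q)\lesssim1$ for each $q$. Thus $\sum_\eta\langle\operatorname{tr}Y_\eta\rangle\lesssim1$.

Take $\eta_0=\min(\eta_*,\beta/2)\,\tau/s$. By the pigeonhole principle, there is $\eta\in[\eta_0/C,\eta_0]$ with
$$8\beta^{-2}\langle\operatorname{tr}Y_\eta\rangle\le\sigma. \tag{3.8}$$

**Step 5: counting.** Put $\mu=2\eta/\beta$, so that $\mu W\le\tau E^*E$. For $u$ in the range of $P$ and $v$ in the range of $P_-$, the Cauchy–Schwarz inequality and $W\ge0$ give
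$$(u+v)^*(A_\phi-\mu W)(u+v)\le u^*(\eta I-\mu W+2\mu^2Y_\eta)u-\tfrac12v^*|A_\phi|v .$$
The matrix $2\mu^2Y_\eta$ has at most $8\eta\beta^{-2}\operatorname{tr}Y_\eta$ eigenvalues above $\eta$. Hence
$$n_-(A_\phi-\mu W)\ge\operatorname{rank}P_-+\#\{\text{eigenvalues of }PWP\text{ above }\beta\}-8\eta\beta^{-2}\operatorname{tr}Y_\eta .$$
By (3.6)–(3.8),
$$\langle n_-(A_\phi-\mu W)-n_-(A_\phi)\rangle\ge2\sigma\eta\gtrsim\tau/s .$$
Replacing $A_\phi$ by $A_\Lambda$ changes each inertia index by $O(\ell^{d-1})$. This proves the bound for (3.3). ∎

### 3.3. Rows that do not radiate

Let $B=Z^*Z$ be $r$-local on $\Omega$, with $N\ge r$. Assign to each row $z_i$ a cube $X_i\subset\Omega$ of side $r$ that contains its support. By refactoring the sum of the terms assigned to one cube, we may assume that each cube has at most $r^d$ rows.

Applying (3.1) to each row gives $Z=E+DA$. Let $H$ be as in Lemma 2.3, and put $\gamma_i=\|e_i\|^2$. Note that $H_{ij}=0$ unless $X_i$ meets $X_j$.

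For a cube $X$, let $I(X)$ be the set of $i$ for which $X_i$ meets $X$. Let $H_X$ be the principal submatrix of $H$ on $I(X)$. Let $X^+$ be the cube concentric with $X$ whose side is larger by $2r$.

Fix $K\ge1$. We call $X$ *quiet* if $\gamma_i\le1$ for all $i\in I(X)$. We call it *stiff* if it is quiet and $\|H_X\|>2K$.

We have no bound on the entries of $D$. The next lemma supplies the control that we need. It rests on the fact that the flux of waves through a patch has larger rank than any term localized at the rim of the patch.

**Lemma 3.4.** *There is $R=R(d,r)$ with the following property. If $X$ has side $R$, $X^+\subset\Omega$, and $X$ is quiet and not stiff, then there are $g\in\mathcal S(X)$ and $w\in\mathbb R^{X^\circ}$ with*
$$\|g\|=1,\qquad\|Dg+Zw\|^2\lesssim K .$$

*Proof.* Let $Q=\{1,\dots,m\}^{d-1}$ and $R=m+20r$, where $m$ is chosen below. Translate coordinates so that $X$ contains all points within sup-distance $9r$ of the patch $\{0,1\}\times Q$.

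Let $\chi$ be multiplication by the indicator of $\{x_1\le0\}$, and let $\zeta$ be multiplication by the indicator of $\mathbb Z\times Q$. Both also act on vectors indexed by rows, with row $i$ placed at the lowest corner of $X_i$. For a matrix $Y$ write $\partial Y=\chi Y-Y\chi$. The product rule for $\partial$ and the identity $Z=E+DA$ give
$$\zeta\,\partial H=\zeta(\partial D)Z^*+Z\zeta\,\partial(D^*)+D\zeta(\partial A)D^*+D\zeta\,\partial(E^*)+\zeta(\partial E)D^*+\Delta, \tag{3.9}$$
where
$$\Delta=[\zeta,Z]\,\partial(D^*)+[\zeta,D]\big((\partial A)D^*+\partial(E^*)\big).$$
The nonzero rows of $\Delta$ lie within distance $O(r)$ of both the hyperplane $x_1=0$ and the boundary of $\mathbb Z\times Q$. Therefore $\operatorname{rank}\Delta\le C_0m^{d-2}$, with $C_0$ depending only on $d$ and $r$.

Consider the flux form on $\mathcal S(X)$,
$$\mathcal W(\tilde g,g)=\tilde g^*\zeta(\partial A)g=\sum_{x'\in Q}\big(\tilde g(1,x')g(0,x')-\tilde g(0,x')g(1,x')\big).$$
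The values of a local solution on two adjacent layers can be prescribed freely, since the equation can be marched in $x_1$. Thus $\mathcal W$ has rank $2m^{d-1}$. Fix $m$ with $2m>C_0$. Then $\mathcal W$ is at a positive distance, depending only on $d,\omega,r$, from all forms of rank at most $C_0m^{d-2}$.

Let $M$ be the minimum of $\|Dg+Zw\|$ over unit $g\in\mathcal S(X)$ and $w\in\mathbb R^{X^\circ}$. We may assume that $M\ge1$. Let
$$\mathcal Y=\{y\in\mathbb R^{I(X)}:\ Z^*y=0\text{ on }X^\circ\},$$
which is the orthogonal complement of $Z\mathbb R^{X^\circ}$ in $\mathbb R^{I(X)}$. The map that sends $g$ to the projection of $Dg$ on $\mathcal Y$ has smallest singular value $M$. Its adjoint therefore has a right inverse of norm $1/M$. In other words, there is a linear map $g\mapsto y\in\mathcal Y$ such that, with $u=D^*y$,
$$\|y\|\le\|g\|/M,\qquad u|_X-g\perp\mathcal S(X).$$
On $X^\circ$ we have $\mathsf A(u-g)=-E^*y$. The map $v\mapsto(\mathsf Av)|_{X^\circ}$ is injective on the orthogonal complement of $\mathcal S(X)$ in $\mathbb R^X$. Since $X$ is quiet, it follows that
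$$\|u|_X-g\|\lesssim\|g\|/M .$$

Let $\tilde y$ and $\tilde u$ correspond in the same way to $\tilde g$. Multiply (3.9) by $\tilde y^*$ on the left and by $y$ on the right. The first two terms on the right-hand side vanish, because $Z^*y$ and $Z^*\tilde y$ vanish near the patch. Hence
$$\tilde u^*\zeta(\partial A)u+\tilde y^*\Delta y=\tilde y^*\zeta(\partial H)y-\tilde u^*\zeta\,\partial(E^*)y-\tilde y^*\zeta(\partial E)u .$$
Only the values of $u$ and $\tilde u$ in $X$ occur here. Using $\|H_X\|\le2K$, we obtain
$$|\mathcal W(\tilde g,g)+\tilde y^*\Delta y|\lesssim\big(K/M^2+1/M\big)\|\tilde g\|\,\|g\| .$$
The form $(\tilde g,g)\mapsto\tilde y^*\Delta y$ has rank at most $C_0m^{d-2}$. Therefore $K/M^2+1/M\gtrsim1$, which gives $M^2\lesssim K$. ∎

We call cubes of side $R$ *cells*. In any family of cells considered below, the enlarged cubes $X^+$ are pairwise disjoint and contained in $\Omega$.

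**Lemma 3.5.** *The number of stiff cells in such a family is at most $\nu_A(B/K)+C(n/K+N^{d-1})$.*

*Proof.* For each stiff cell choose a unit vector $y\in\mathbb R^{I(X)}$ with $|y^*Hy|>2K$. Suppose that $m_+$ of these values are positive and $m_-$ are negative.

Let $Y$ have the $m_+$ vectors of the first kind as its columns. Then $Y^*Y=I$, the matrix $Y^*HY$ is diagonal and at least $2KI$, and $\|E^*Y\|\lesssim1$. By Lemma 2.3,
$$n_-(A-B/K)\ge n_-\begin{bmatrix}A&E^*Y\\Y^*E&-KI\end{bmatrix}\ge m_++n_-\big(A+(C/K)I\big).$$
In the same way, $n_-(-A-B/K)\ge m_-+n_-(-A+(C/K)I)$. Add the two inequalities and apply Lemma 3.2(a). ∎

A *block* is a cube $\Lambda$ of side $s$ with $\Lambda^+\subset\Omega$, together with $\lfloor s/(R+2r)\rfloor^d$ cells whose enlarged cubes are disjoint and lie in $\Lambda$. We write $B_\Lambda$ for the principal submatrix of $B$ on $\Lambda$.

**Lemma 3.6.** *There are constants $\epsilon\in(0,1]$ and $C_1\ge1$ such that, if $s\ge C_1K$, every block violates at least one of the following conditions:*

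- (B1) $\sum_{i\in I(\Lambda)}\min(1,\gamma_i)\le\epsilon s^{d-1}$;
- (B2) $n_-(B_\Lambda-A_\Lambda)+n_-(B_\Lambda+A_\Lambda)\le s^{d-1}$;
- (B3) *at most half of its cells are stiff.*

*Proof.* Suppose that all three conditions hold. The constants below do not depend on $\epsilon$.

By (B1), at most $s^{d-1}$ rows in $I(\Lambda)$ have $\gamma_i>1$, and each of them belongs to $I(X)$ for at most one cell $X$. For large $s$, (B3) therefore leaves $\gtrsim s^d$ cells that are quiet and not stiff. Let $g_j,w_j$ be the vectors given by Lemma 3.4 for these cells. Let $F$ have the rows $f_j=g_j+\mathsf Aw_j$, whose radiating parts are the unit vectors $g_j$.

Let $G$ be the inverse of $A_\Lambda$ on the eigenvectors with $|\lambda|>1/s$, and zero on the others. The normalized eigenvectors are products of sines, with squared entries at most $(2/s)^d$. By Lemma 3.2(a),
$$(G^2)_{xx}\lesssim s^{-d}\sum_{|\lambda|>1/s}\lambda^{-2}\lesssim s .$$
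Let $E_0$ consist of the rows of $E$ with $i\in I(\Lambda)$ and $\gamma_i\le1$, restricted to $\Lambda$. Then (B1) gives $\|E_0G\|_F^2\lesssim\epsilon s^d$. So at most $s^{d-1}$ squared singular values of $E_0G$ exceed $C\epsilon s$.

For a coefficient vector $t$, put
$$g=\sum t_jg_j,\qquad v=Gg+\sum t_jw_j ,$$
and note that $\|g\|=\|t\|$. There is a subspace $\mathcal T$ of codimension $O(s^{d-1})$ on which all of the following hold:

1. The vector $g$ is orthogonal to the eigenvectors of $A_\Lambda$ with $|\lambda|\le1/s$. Hence $A_\Lambda v=F^*t$.
2. The vector $Gg$ vanishes on $\Lambda\setminus\Lambda^\circ$. Hence also $AGg=g$ on all of $\Omega$.
3. We have $\|EGg\|^2\lesssim\epsilon s\|t\|^2$. For this we annihilate the rows with $\gamma_i>1$ and the large singular values of $E_0G$.
4. We have $|v^*A_\Lambda v|\le\|Zv\|^2$. This uses (B2).

For $t\in\mathcal T$,
$$Zv=EGg+\sum_jt_j(Dg_j+Zw_j),$$
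and the terms of the sum have disjoint supports. Thus
$$|v^*A_\Lambda v|\le\Theta\|t\|^2,\qquad\Theta=C(K+\epsilon s)\ge1 .$$
For $x\in\mathbb R^\Lambda$, $t\in\mathcal T$, and either sign, it follows that
$$\pm x^*A_\Lambda x+2x^*F^*t+\Theta\|t\|^2\ge\pm(x\pm v)^*A_\Lambda(x\pm v).$$
By the first equality of Lemma 2.3,
$$n_-(\pm A_\Lambda-F^*F/\Theta)\le n_-(\pm A_\Lambda)+\operatorname{codim}\mathcal T .$$
Hence $\nu_\Lambda(F^*F/\Theta)\lesssim s^{d-1}$.

On the other hand, Proposition 3.3 applies to $F$, with its parameters $(\ell,s,r)$ equal to $(s,1,R)$. It gives
$$\nu_\Lambda(F^*F/\Theta)\ge C^{-1}s^d/\Theta-Cs^{d-1}.$$
Therefore $s\le C(K+\epsilon s)$. This is false if $\epsilon$ is small and $C_1$ is large. ∎

### 3.4. The spectral bounds

We can now show that a local SPD preconditioner leaves either many large or many small eigenvalues.

**Proposition 3.7.** *Let $B$ be $r$-local and SPD, and let $K\ge1$. Then $B^{-1}A$ has either*

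- *at least $C^{-1}n/K$ eigenvalues with $|\lambda|>1$, or*
- *at least $C^{-1}n/K^2-CN^{d-1}$ eigenvalues with $|\lambda|<1/K$.*

*If $\gamma_i=0$ whenever $X_i\subset\Omega^\circ$, then $K^2$ can be replaced by $K$.*

*Proof.* After adjusting $C$, we may assume that $K$ exceeds a large constant. We may also assume that $N/K$ does, since otherwise the second alternative is trivial.

Let $s=\lceil C_1K\rceil$. Choose $\gtrsim n/s^d$ blocks whose enlarged cubes $\Lambda^+$ are disjoint and lie in $\Omega^\circ$. By Lemma 3.6, one of the three conditions fails in at least a third of these blocks.

Suppose that it is (B2). The restrictions of $B\pm A$ to the union of the blocks are block diagonal. By interlacing and (2.1), the number of eigenvalues with $|\lambda|>1$ is $\gtrsim(n/s^d)s^{d-1}\gtrsim n/K$.

Suppose that it is (B3). Then there are $\gtrsim n$ stiff cells. Since $K$ is large, Lemma 3.5 gives $\nu_A(B/K)\ge C^{-1}n-CN^{d-1}$.

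Suppose that it is (B1). This cannot happen under the additional hypothesis of the proposition. Divide the rows into $r^{2d}$ classes, according to the position of $X_i$ modulo $r$ and the index of the row among those assigned to $X_i$. Within a class the cubes are disjoint.

In each block that violates (B1), one class contributes at least $r^{-2d}\epsilon s^{d-1}$ to the sum in (B1). Multiply the rows of this class in $I(\Lambda)$ by factors in $[0,1]$, so that their radiating parts have norms at most $1$ and squared norms summing to exactly $r^{-2d}\epsilon s^{d-1}$. Let $F$ consist of all the rows so obtained.

Then $F^*F\le B$, and (3.2) holds on $\Omega$ with a constant $\theta$. Proposition 3.3 with $\tau=1/s\le1/K$ gives
$$\nu_A(B/K)\ge\nu_A(F^*F/s)\ge C^{-1}n/s^2-CN^{d-1}.$$
In the last two cases, (2.1) yields the second alternative. ∎

*Proof of Theorem 3.1.* Parts (i) and (ii) are trivial for bounded $N$, so we assume $N\ge r+2$.

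(i) Put $K=\kappa_k(TA)$. Scale $T$ and $B^{-1}$ by a common factor so that all but $k$ eigenvalues of $TA$ have modulus in $[1/K,1]$. The matrix $T^{-1}-B$ has rank at most $n_0$. By (2.1), $B^{-1}A$ has at most $k+2n_0$ eigenvalues with $|\lambda|>1$, and at most as many with $|\lambda|<1/K$. In either case of Proposition 3.7,
$$k+2n_0\ge C^{-1}n/K^2-CN^{d-1},$$
which proves (i).

(ii) Since $(ATA)^{-1}A=(TA)^{-1}$, this matrix has the same $\kappa_k$ as $TA$. The SPD matrix $ABA=(ZA)^*(ZA)$ is $(r+2)$-local and differs from $ATA$ by a matrix of rank at most $n_0$.

Assign to the row $Az_i$ the cube of side $r+2$ concentric with $X_i$, shifted into $\Omega$ if necessary. If this cube lies in $\Omega^\circ$, then it has not been shifted and $Az_i=\mathsf Az_i$ has zero radiating part. Refactoring within a cube preserves this property. The argument of (i) now applies with the last assertion of Proposition 3.7.

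(iii) By Lemma 3.2(a), if $k\ge CN^{d-1}$ there is $\varepsilon\in(0,1]$ with $\varepsilon^2\gtrsim k/n$ such that $A$ has at most $k$ eigenvalues in $[-\varepsilon^2,\varepsilon^2]$. The moduli $t$ of its other eigenvalues lie in $[\varepsilon^2,4d]$. Thus $\kappa_k(A)\lesssim n/k$.

The matrix $B=A^2+\varepsilon^2I$ is 3-local. The corresponding eigenvalues of $B^{-1}A$ satisfy
$$2\varepsilon\le1/|\lambda|=t+\varepsilon^2/t\le4d+1 .$$
Hence $\kappa_k(B^{-1}A)\lesssim1/\varepsilon\lesssim\sqrt{n/k}$. ∎

## 4. Conclusions

For the shifted Laplacian in one dimension, a local SPD matrix can do everything that the absolute value does. In two or more dimensions, with $ch\in(0,2)$ fixed, it cannot. When $k\ge CN^{d-1}$ outliers are allowed, no choice of local coefficients improves on a constant-coefficient polynomial by more than a constant factor. The obstruction comes from requiring locality and definiteness together, since $A$ itself has a bounded stencil and $|A|$ is definite.

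Several questions remain open. For $k=n_0=0$, Theorem 3.1(i) gives $\kappa_0\gtrsim\sqrt N$, and we do not know the best exponent. We do not treat SPD matrices that have a bounded stencil but no factorization as in Definition 2.1. Our constants come from compactness arguments, and we have not tracked them as $r\to\infty$ or $ch\to0$. Finally, the theorem bounds condition numbers and numbers of outliers. It does not by itself give a lower bound on the number of MINRES steps.

## References

[1] A. Bayliss, C. I. Goldstein, and E. Turkel, *An iterative method for the Helmholtz equation*, J. Comput. Phys., 49 (1983), pp. 443–457.

[2] S. C. Brenner, *Lower bounds in domain decomposition*, Lect. Notes Comput. Sci. Eng. 55, Springer, 2007, pp. 27–39.

[3] J. R. Bunch, *Partial pivoting strategies for symmetric matrices*, SIAM J. Numer. Anal., 11 (1974), pp. 521–528.

[4] A. J. Devaney and E. Wolf, *Radiating and nonradiating classical current distributions and the fields they generate*, Phys. Rev. D, 8 (1973), pp. 1044–1047.

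[5] M. Embree and J. Fillman, *Spectra of discrete two-dimensional periodic Schrödinger operators with small potentials*, arXiv:1701.00863.

[6] B. Engquist and H. Zhao, *Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit*, Comm. Pure Appl. Math., 71 (2018), pp. 2220–2274.

[7] J. Feldman, M. Salmhofer, and E. Trubowitz, *Perturbation theory around nonnested Fermi surfaces. I*, J. Statist. Phys., 84 (1996), pp. 1209–1336.

[8] J. Galkowski, E. A. Spence, and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.

[9] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders, *Preconditioners for indefinite systems arising in optimization*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 292–311.

[10] A. Greenbaum and G. H. Rodrigue, *Optimal preconditioners of a given sparsity pattern*, BIT, 29 (1989), pp. 610–634.

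[11] R. Han and S. Jitomirskaya, *Discrete Bethe–Sommerfeld conjecture*, arXiv:1707.03482.

[12] A. L. Laird and M. B. Giles, *Preconditioned iterative solution of the 2D Helmholtz equation*, Report NA-02/12, Oxford University Computing Laboratory, 2002.

[13] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000), pp. 1969–1972.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] E. Vecharynski and A. V. Knyazev, *Absolute value preconditioning for symmetric indefinite linear systems*, SIAM J. Sci. Comput., 35 (2013), pp. A696–A718; arXiv:1104.4530.
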